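\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ts}{\mathrel{:\!-}}

\title{How Many Worlds Must Be Stored? Tight Bounds for Incremental\\
Inference with a Fixed Number of Tied Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeepDive makes inference incremental by storing possible worlds and
reusing them after the program changes. We determine how many worlds
this takes when an update moves each of $d$ tied weights, named in
advance, by at most $R$. Fix $d\ge2$, consider factor graphs of size
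$m$ with bounded original weights, and ask for the marginals of
variables and pairs to within $0.05$. Under the Linear and Logical
semantics, $\Theta(m^{d^2/(d+1)}\log m)$ nonnegatively reweighted worlds
are necessary and sufficient in the worst case when $R$ is unbounded.
We also find the optimal order for every finite $R$. Under the Ratio
semantics it is $\Theta(m^{d/2}R^{(d-1)/2}\log m)$ for
$1\le R\le m^{O(1)}$, so no polynomial in $m$ covers all updates.
Finally, if the original model is an arbitrary black box of the same
range, then no data structure that makes subexponentially many calls to
it saves more than a constant factor in worst-case space over stored
worlds.
\end{abstract}

\section{Introduction}\label{sec:intro}

A probabilistic knowledge base is built through many small revisions,
and each revision calls for new marginal probabilities. Shin, Wu, Wang,
De Sa, Zhang, and R\'e~\cite{Shin} proposed to share work between
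revisions by \emph{materialization}. The sampling approach of their
system, DeepDive, stores possible worlds from the original distribution
and later offers them as Metropolis--Hastings proposals for the updated
one. Only the factors that changed have to be read.

Shin et al.\ raise the question of how many worlds to store, and they
settle it in practice with a time budget. They also observe that a large
change can use up the stored samples. Indeed, moving a single tied weight
by $1$ may require exponentially many samples from the original
distribution (Example~\ref{ex:naive}). That is a defect of one way of
choosing the worlds. We ask what the best choice can achieve.

We study updates that change the weights of $d$ rules named at
materialization time. Such an update can relearn these weights, delete
one of the rules, or switch on a candidate rule whose weight was zero.
Because weights are tied, it may alter a constant fraction of all
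factors. Throughout, $d\ge2$ is fixed, the original weights are bounded,
$m$ is the size of the factor graph, and $R$ bounds the change in each
weight. Our answers are in terms of the quantity $K$ in
Figure~\ref{fig:K}.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
\hline
Amount of change & Linear and Logical & Ratio ($R\le m^{O(1)}$)\\
\hline
$0<R<1$ & $(1+mR)^{d/2}$ & $(1+mR)^{d/2}$\\
$1\le R\le m^{d/(d+1)}$ & $m^{d/2}R^{(d-1)/2}$ & $m^{d/2}R^{(d-1)/2}$\\
$R>m^{d/(d+1)}$ & $m^{d^2/(d+1)}$ & $m^{d/2}R^{(d-1)/2}$\\
\hline
\end{tabular}
\caption{Definition of $K=K(m,R)$. For fixed $d\ge 2$, the worst-case
number of stored worlds needed for variable and pair marginals at
accuracy $0.05$ is $\Theta(K\log m)$.}
\label{fig:K}
\end{figure}

\paragraph*{Stored Worlds}
We construct programs for which every method that answers by selecting
or nonnegatively reweighting stored worlds needs $\Omega(K\log m)$ of
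them, if marginals of variables and pairs must be correct to within
$0.05$. A matching upper bound holds for every program. The sampling
approach attains it after two changes: the worlds come from a different
distribution, and one number is kept with each. For two tied weights
under the Linear semantics, the optimum is $\Theta(m\log m)$ worlds when
$R=1$ and $\Theta(m^{4/3}\log m)$ when $R=\infty$.

\paragraph*{Arbitrary Materializations}
The stored worlds occupy $O(mK\log m)$ bits, and they treat the original
model as a black box. We show that this is optimal in the black-box
setting among all data structures, including approximating factor graphs.
The bound holds even if the inference phase may evaluate the original
model $2^{c_0m}$ times, for a small constant $c_0>0$.

\paragraph*{Outline}
Section~\ref{sec:model} defines the problem, and
Section~\ref{sec:results} states and discusses the bounds.
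Appendix~\ref{app:proofs} contains the proofs.

\subsection*{Related Work}

\noindent\textbf{Incremental Inference and Reweighting}
Shin et al.~\cite{Shin} compare their materialization strategies through
a cost model and experiments; they do not prove lower bounds on space.
Dynamic samplers~\cite{FVY,FHSY} repair samples after an update, under
weak-dependence conditions and with access to the model. Reusing one
sample for many parameter values is the idea behind umbrella
sampling~\cite{TV}, histogram reweighting~\cite{FS}, and Monte Carlo
maximum likelihood~\cite{GT}. We are not aware of earlier tight
worst-case bounds for such reuse on general factor graphs with two or
more parameters.

\medskip\noindent\textbf{Parametric Families of Factor Graphs}
Two results are closest to ours. For one parameter, \v{S}tefankovi\v{c},
Vempala, and Vigoda~\cite{SVV} show that about $\sqrt m$ temperatures, up
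to logarithmic factors, form a cooling schedule, and that this many can be
necessary; see~\cite{Guo} for recent work in that setting. For models with
$d$ parameters in total, Pachter and Sturmfels~\cite{PS} use a theorem of
Andrews~\cite{Andrews} to bound the number of most likely explanations,
counted as vertices of a Newton polytope, by $O(m^{d(d-1)/(d+1)})$. Our
exponent $d^2/(d+1)$ extrapolates to the first result at $d=1$. It exceeds
the exponent of the second, which involves neither marginals nor a fixed
part of the model.

\medskip\noindent\textbf{Techniques}
Our proposal distribution is Shtarkov's normalized maximum
likelihood~\cite{Shtarkov}. Sampling from it is an instance of the
sensitivity sampling of Langberg and Schulman~\cite{LS}. Its normalizing
constant has order $m^{d/2}$ for $m$ independent observations from a
regular model with a compact parameter set~\cite{Rissanen}. The main work
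here is to find the worst-case order of this constant for factor graphs,
and to show that marginals alone force the same cost. We use Minty's
parametrization of monotone sets~\cite{Minty}, in the spirit of Dudley's
approximation of convex bodies~\cite{Dudley}, and an encoding argument in
the style of Gennaro and Trevisan~\cite{GeT}. Liberty et al.~\cite{LMTU}
proved a related statement for a static problem: row samples are
essentially optimal sketches of itemset frequencies.

\section{Materializing a DeepDive Program}\label{sec:model}

\subsection{Semantics and Updates}

We work with programs after grounding and after the evidence has been
substituted. There is a set $V$ of Boolean query variables, and a
\emph{world} $I\subseteq V$ lists those that are true. A factor $f$ has a
weight $w_f$, a head, and a nonempty list of groundings. Each grounding is
a conjunction of query variables. A conjunction can occur several times,
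since distinct groundings may differ only in their evidence atoms. As
in~\cite{Shin}, the value of the factor is
\[
\phi_f(I)=\mathsf{sign}(f,I)\,g(\mathsf n(f,I)),
\]
where the sign is $+1$ for a true head and $-1$ for a false one, and
$\mathsf n(f,I)$ counts satisfied groundings. The Linear, Logical, and
Ratio semantics take $g(k)$ to be $k$, $\mathbf 1[k>0]$, and $\log(1+k)$,
respectively. The \emph{size} of the program is $|V|$ plus the total
number of groundings. We assume $|w_f|\le1$; another constant bound would
only affect constant factors.

The program comes with disjoint sets $\Phi_1,\dots,\Phi_d$ of
\emph{tunable} factors, and the factors in each set share one weight. An
\emph{update} is a vector $\theta\in\mathbb R^d$ with
$\|\theta\|_\infty\le R$. It adds $\theta_i$ to the weight of $\Phi_i$.
Put $H=\sum_f w_f\phi_f$ and $T_i=\sum_{f\in\Phi_i}\phi_f$. The updated
distribution is
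\[
\mu_\theta(I)=\exp\bigl(H(I)+\theta\cdot T(I)-A(\theta)\bigr),
\]
where $A(\theta)$ normalizes, and $\mu_0$ is the original distribution.
Since $0\le g(k)\le k$, a program of size at most $m$ satisfies
\begin{equation}\label{eq:range}
|V|\le m,\qquad |H(I)|\le m,\qquad \|T(I)\|_1\le m .
\end{equation}
Under Linear and Logical, $T(I)\in\mathbb Z^d$. We call these two the
\emph{integer semantics}.

\paragraph*{Standing Assumptions}
The number $d\ge2$ is fixed and $m$ is sufficiently large. Under the
integer semantics $0<R\le\infty$. Under Ratio, $0<R\le m^C$ for an
arbitrary fixed $C$. Hidden constants depend only on $d$ and $C$.

\subsection{Accuracy}

\begin{definition}
The \emph{marginals} of a distribution are the probabilities of the events
$\{u,v\}\subseteq I$ for $u,v\in V$, with $u=v$ allowed. A distribution is
\emph{$\varepsilon$-accurate for $\theta$} if each of its marginals is
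within $\varepsilon$ of the same marginal of $\mu_\theta$. A set $S$ of
worlds is \emph{adequate} if, for every update $\theta$, some distribution
supported on $S$ is $0.05$-accurate for $\theta$.
\end{definition}

Marginals of variables and pairs form the analysis workload
of~\cite{Shin}, and $0.05$ is the tolerance used there to compare
incremental results with a rerun. Adequacy does not restrict how the
worlds or their probabilities are chosen. A lower bound on $|S|$ therefore
applies to rejection sampling, self-normalized importance sampling, and
any Markov chain on the stored worlds.

\begin{example}\label{ex:naive}
Take the classifier $\mathit{Class}(x)\ts\mathit{Feature}(x)$ with weight
$0$, on $n=\lfloor m/2\rfloor$ objects that all have the feature. Raising
the weight to $1$ makes every $\mathit{Class}(x)$ true with probability at
least $0.8$, in each semantics. An adequate set must then contain a world
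with at least $3n/4$ true variables. By Hoeffding's inequality, a sample
from $\mu_0$ is such a world with probability at most $e^{-n/8}$. Hence
sampling from $\mu_0$ needs $2^{\Omega(m)}$ draws.
\end{example}

\section{Bounds on Materialization}\label{sec:results}

\subsection{An Optimal Sampling Approach}

\noindent\textbf{Materialization Phase}
Let $\bar\mu(I)$ be the supremum of $\mu_\theta(I)$ over all updates, and
let $\Sh=\sum_I\bar\mu(I)$ be the \emph{Shtarkov sum}. Draw independent
worlds $I_1,\dots,I_N$ from $\nu=\bar\mu/\Sh$. Store each with the number
$u_s=\mu_0(I_s)/\bar\mu(I_s)$, suitably rounded.

\medskip\noindent\textbf{Inference Phase}
Given $\theta$, report the marginals of the distribution
\begin{equation}\label{eq:reweight}
p_\theta(s)\propto u_s\exp(\theta\cdot T(I_s))
\end{equation}
on the stored worlds. This reads only the tunable factors. One can compute
$p_\theta$ directly, or run independent Metropolis--Hastings on the
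indices $s$.

\medskip
The cost of this scheme is governed by $\Sh$.

\begin{proposition}\label{prop:sh}
In each semantics, the largest Shtarkov sum of a program of size at most
$m$ is $\Theta(K(m,R))$.
\end{proposition}

\begin{theorem}[UB for Stored Worlds]\label{thm:ub}
Let $0<\varepsilon<1$. For every program of size at most $m$, the scheme
with a suitable $N=O(\varepsilon^{-2}K\log m)$ has the following property
with probability at least $0.9$: for all updates $\theta$ simultaneously,
$p_\theta$ is $\varepsilon$-accurate for $\theta$. At
$\varepsilon=0.05$ it stores $O(mK\log m)$ bits. The same holds if $H$ is
replaced by any function with $|H|\le m$.
\end{theorem}

Because the guarantee is simultaneous, the developer may choose each update
after seeing earlier answers. The theorem concerns space, and drawing from
$\nu$ may be computationally hard. For $R\le m^{O(1)}$ and fixed
$\varepsilon$, Appendix~\ref{app:ub} shows that polynomially many calls to
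an exact sampler for the distributions $\mu_\theta$ suffice to build such a
list.

\subsection{Lower Bounds}

\begin{theorem}[LB for Stored Worlds]\label{thm:lb}
In each semantics there is a program of size at most $m$, with at most four
query variables per grounding, whose adequate sets all contain
$\Omega(K\log m)$ worlds. If only single-variable marginals must be
accurate, $\Omega(K)$ worlds are still needed.
\end{theorem}

These programs are all groundings of the same $d+1$ rules,
\[
q_i(f)\ts E_i(f,e,v_1,v_2,v_3,v_4),U(v_1),U(v_2),U(v_3),U(v_4)
\qquad(0\le i\le d).
\]
Here $U$ is the only query relation, the evidence $E_i$ lists the groundings
$e$ of each factor $f$, and the evidence $q_i$ sets the signs. Rules
$1,\dots,d$ each have one tunable weight. Rule $0$ has fixed weights $w(f)$.

A general data structure could evade Theorem~\ref{thm:lb} by keeping the
factor graph and running inference again. The next theorem shows that any
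improvement must use the structure of $H$ in some such way.

\begin{theorem}[LB for Black-Box Materialization]\label{thm:bits}
There is a constant $c_0>0$ for which the following holds in each semantics.
There are variables and tunable factors of total size at most $m$, and a
finite family $\mathcal H$ of functions $H$ with $|H|\le m$, with this
property. Suppose that each $H\in\mathcal H$ is assigned a string of $B$
bits. Suppose also that a deterministic procedure, given that string and any
update $\theta$, evaluates $H$ on at most $2^{c_0m}$ worlds and reports all
marginals of $\mu_\theta$ to within $0.05$. Then $B=\Omega(mK\log m)$.
\end{theorem}

The functions in $\mathcal H$ are not required to come from small factor
graphs. Theorem~\ref{thm:ub} matches this bound with no evaluations of $H$
during inference.

\subsection{Tradeoffs}

\noindent\textbf{Amount of Change}
A large update has a direction and a magnitude, and the two contribute
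differently. Among updates of magnitude about $\rho\ge1$, each of the $d-1$
coordinates of the direction can take about $\sqrt{m\rho}$ distinguishable
values. The magnitude acts as an inverse temperature. It competes only with
$H$ and with entropy, both of which are $O(m)$, and it contributes about
$\sqrt m$ values. The product is the middle row of Figure~\ref{fig:K}.

\medskip\noindent\textbf{Integrality}
An update of magnitude above $\rho$ pushes $T$ to within $O(m/\rho)$ of the
boundary of its range. That layer holds $O(m^d/\rho)$ lattice points. This
count meets the previous one at $\rho=m^{d/(d+1)}$, which gives the exponent
$d^2/(d+1)$. It improves by a factor $m^{d/(d+1)}$ on keeping a separate
sample for each of the $O(m^d)$ values of $T$. Our construction shows that
both counts can be attained together. It places the values of $T$ in a thin
layer under a randomly sheared paraboloid, so that half of them can each be
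singled out by some update.

\medskip\noindent\textbf{Choice of Semantics}
For Gibbs sampling on voting programs, Logical and Ratio behave alike and
Linear is the slow case~\cite{Shin}. For materialization, Logical behaves
like Linear and Ratio is the expensive case. Signed sums of logarithms can be
very finely spaced, so the lattice bound is lost. Since $C$ is arbitrary,
Theorem~\ref{thm:lb} rules out any polynomial number of worlds that serves
all updates under Ratio, already for $d=2$.

\section{Conclusion}

For a fixed number $d\ge2$ of tied weights, we determined the worst-case
number of stored worlds up to a constant factor, in all three semantics and
in the ranges of Figure~\ref{fig:K}. We also showed that stored worlds are
an optimal black-box representation. The bounds do not cover new evidence or
rules that were unknown at materialization time. The optimal dependence on
$\varepsilon$, and the case in which $d$ grows with $m$, remain open.

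\appendix

\section{Proofs of the Bounds}\label{app:proofs}

Sections~\ref{app:sh} and~\ref{app:ub} prove the upper bounds.
Section~\ref{app:sel} gives the main construction, from which
Sections~\ref{app:lb} and~\ref{app:bits} derive the two lower bounds.

\subsection{Upper Bound on the Shtarkov Sum}\label{app:sh}

\begin{lemma}\label{lem:cells}
Let $a_i,b_i>0$ for $1\le i\le d$. The pairs
$(p,q)\in\mathbb R^d\times\mathbb R^d$ with $|p_i|\le a_i$ and $|q_i|\le b_i$
can be divided into $\prod_i\lceil2\sqrt{a_ib_i}\,\rceil$ classes so that
$(p-p')\cdot(q-q')\le d$ for any two pairs in one class.
\end{lemma}

\begin{proof}
The number $\psi_i=p_i\sqrt{b_i/a_i}+q_i\sqrt{a_i/b_i}$ lies in an interval
of length $4\sqrt{a_ib_i}$. Cut this interval into pieces of length at most
$2$, and classify pairs by the pieces that contain $\psi_1,\dots,\psi_d$.
Within a class, $(p_i-p_i')(q_i-q_i')\le(\psi_i-\psi_i')^2/4\le1$.
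\end{proof}

\begin{proof}[Proof of the upper bound in Proposition~\ref{prop:sh}]
We use only \eqref{eq:range} and, in the last case below, integrality of $T$.
We may take $R$ finite, since $R=\infty$ follows by monotone convergence.

For each value $t$ of $T$, choose an update $\theta_t$ that minimizes
$A(\theta)-\theta\cdot t$, and call the minimum $F_t$. If $T(I)=t$, then
$\bar\mu(I)=\mu_{\theta_t}(I)=\exp(H(I)-F_t)$. Therefore
\[
-m\le H(I)\le F_t\le A(0)\le 2m .
\]
For another value $t'$, define
\begin{equation}\label{eq:D}
D(t,t')=\log\frac{\mu_{\theta_t}(I)}{\mu_{\theta_{t'}}(I)}
=F_{t'}-F_t+\theta_{t'}\cdot(t'-t)\ \ge 0 .
\end{equation}
Call a set of values a \emph{cluster} if $D(t,t')\le d$ for all its members
$t,t'$. If $t'$ belongs to a cluster, then
$\bar\mu(I)\le e^d\mu_{\theta_{t'}}(I)$ whenever $T(I)$ is in that cluster.
Each cluster thus contributes at most $e^d$ to $\Sh$. We cover all values by
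$O(K)$ clusters, according to the size of $\theta_t$. Put
$R_*=m^{d/(d+1)}$ for the integer semantics and $R_*=\infty$ for Ratio.

\medskip\noindent\emph{Case 1: $\|\theta_t\|_\infty\le1$.}
By \eqref{eq:D},
\[
D(t,t')+D(t',t)=(\theta_t-\theta_{t'})\cdot(t-t').
\]
Both terms on the left are nonnegative. Lemma~\ref{lem:cells}, applied to
the pairs $(\theta_t,t)$, gives $O\bigl((1+m\min\{R,1\})^{d/2}\bigr)$
clusters.

\medskip\noindent\emph{Case 2: $1<\|\theta_t\|_\infty\le\min\{R,R_*\}$.}
Group the values by the power of two $\rho$ with
$\rho/2<\|\theta_t\|_\infty\le\rho$, by a coordinate $i$ at which $\theta_t$
attains its norm, and by the sign of that coordinate. Within a group set
\[
s_t=\rho/\|\theta_t\|_\infty\in[1,2),\qquad v_t=s_t\theta_t .
\]
Then \eqref{eq:D} gives
\[
s_{t'}D(t,t')+s_tD(t',t)
=(s_t-s_{t'})(F_t-F_{t'})+(v_t-v_{t'})\cdot(t-t').
\]
The left side is at least $D(t,t')$. Coordinate $i$ of $v_t$ is constant in
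the group, so the right side is a sum of only $d$ products. Apply
Lemma~\ref{lem:cells} with bounds $(2,2m)$ for $(s_t,F_t)$ and bounds
$(\rho,m)$ for each of the other $d-1$ coordinates of $(v_t,t)$. This covers
the group by $O(\sqrt m\,(m\rho)^{(d-1)/2})$ clusters. There are $2d$ groups
for each $\rho$. Since $d\ge2$, the sum over $\rho$ is geometric, and it is
$O(m^{d/2}\min\{R,R_*\}^{(d-1)/2})=O(K)$.

\medskip\noindent\emph{Case 3: $\|\theta_t\|_\infty>R_*$.}
This occurs only under the integer semantics with $R>R_*$. Group the values
by coordinate $i$ and sign as before. Suppose that $t,t'$ lie in one group
and agree outside coordinate $i$. By \eqref{eq:D}, both
$\theta_{t'}\cdot(t-t')$ and $\theta_t\cdot(t'-t)$ are at most $3m$. One of
them is at least $R_*|t_i-t_i'|$, so $|t_i-t_i'|\le3m/R_*$. The number of
values in this case is therefore at most
\[
2d\,(2m+1)^{d-1}(3m/R_*+1)=O(m^{d^2/(d+1)}).
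\]
Make each of them a cluster by itself.
\end{proof}

\subsection{Upper Bound for Stored Worlds}\label{app:ub}

The \emph{pseudo-dimension} of a class of real functions is the largest
number of pairs $(I_s,r_s)$ on which the tests $f(I_s)>r_s$ realize every
pattern of outcomes. For a vector space of functions it equals the dimension.
We use the following result.

\begin{theorem}[Li, Long, and Srinivasan~\cite{LLS}]\label{thm:lls}
There is an absolute constant $C_1$ with the following property. Consider a
class of $[0,1]$-valued functions of pseudo-dimension at most $p$, where
$p\ge1$, on a finite probability space. Let $0<\alpha,\xi,\delta\le1/2$, and
let $\hat\E$ be the average over
\[
N\ge C_1\alpha^{-2}\xi^{-1}\bigl(p\log(1/\xi)+\log(1/\delta)\bigr)
\]
independent samples. With probability at least $1-\delta$, every $f$ in the
class satisfies $|\hat\E f-\E f|\le\alpha(\hat\E f+\E f+\xi)$.
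\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
By Section~\ref{app:sh}, there is $M=O(K)$ with $M\ge2$ and
$\mu_\theta\le M\nu$ for all updates. Let $E$ be an event that defines a
marginal, or the set of all worlds. As $\theta$ varies, consider
\[
f_{\theta,E}(I)=\mathbf 1[I\in E]\,\frac{\mu_\theta(I)}{M\nu(I)}\in[0,1],
\qquad \E_\nu f_{\theta,E}=\frac{\mu_\theta(E)}M .
\]
A test $f_{\theta,E}(I)>r$ either has a constant outcome, or has the form
$\theta\cdot T(I)-A(\theta)>r'$ with $r'$ independent of $\theta$. Affine
functions of $T$ form a space of dimension at most $d+1$. So the class has
pseudo-dimension at most $d+1$.

Apply Theorem~\ref{thm:lls} with $\alpha=\varepsilon/32$, $\xi=1/M$, and
$\delta=0.1/(m^2+1)$, and take a union bound over $E$. As
$\log M=O(\log m)$, this takes $N=O(\varepsilon^{-2}K\log m)$ samples. Write
$\Delta=|M\hat\E f_{\theta,E}-\mu_\theta(E)|$. We obtain
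$\Delta\le\alpha(\Delta+3)$, and hence $\Delta\le4\alpha$, for all $\theta$
and $E$. Now $p_\theta(E)$ is the estimate $M\hat\E f_{\theta,E}$ divided by
the same estimate for the set of all worlds. Its error is at most
$8\alpha/(1-4\alpha)\le\varepsilon/2$.

An error of at most $\varepsilon/8$ in each $\log u_s$ changes probabilities
by at most $e^{\varepsilon/4}-1\le\varepsilon/2$. By \eqref{eq:range},
$e^{-3m}\le u_s\le1$. Thus $O(\log(m/\varepsilon))$ bits suffice for $u_s$,
and each world takes at most $m$ bits.
\end{proof}

\paragraph*{Building the List from a Sampler}
Let $R\le m^{O(1)}$ and fix $\varepsilon$. Take a grid $\Gamma\ni0$ in
$[-R,R]^d$ of polynomial size and spacing at most $1/m$. For neighbors
$\theta,\theta'$, the ratio $e^{A(\theta')-A(\theta)}$ is the mean under
$\mu_\theta$ of $e^{(\theta'-\theta)\cdot T}\in[1/e,e]$. By Hoeffding's
inequality and telescoping along grid paths, polynomially many samples give,
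with high probability, a function $\hat A$ within $\varepsilon/16$ of
$A-A(0)$ on $\Gamma$.

Let $\hat\theta(I)$ maximize $\theta\cdot T(I)-\hat A(\theta)$ over $\Gamma$,
with a fixed rule for ties. Then
$e^{-3}\bar\mu(I)\le\mu_{\hat\theta(I)}(I)\le\bar\mu(I)$. Draw $\theta$
uniformly from $\Gamma$, draw $I$ from $\mu_\theta$, and keep $I$ if
$\hat\theta(I)=\theta$. A draw is kept with probability at least
$e^{-3}/|\Gamma|$. The law $\nu'(I)\propto\mu_{\hat\theta(I)}(I)$ of a kept
world satisfies $\bar\mu\le e^3\,\Sh\cdot\nu'$, so the proof above applies to
$\nu'$. The required numbers $\mu_0(I)/\nu'(I)$ equal
$\exp(\hat A(\theta)-\theta\cdot T(I))$ up to a common factor and a factor
within $e^{\pm\varepsilon/16}$, which that proof tolerates.

\subsection{A Program with Many Selectable Worlds}\label{app:sel}

Fix $\gamma=10^{-3}$ for the rest of the paper.

\begin{lemma}\label{lem:sel}
Let $n$ be large, and under Ratio let $R\le n^{C+1}$. In each semantics there
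is a program of size $O(n)$ on $L=O(\log n)$ variables, with at most four
variables per grounding, and a set $X\subseteq\{0,1\}^L$ of $\Omega(K(n,R))$
\emph{targets} with the following property. Every $x\in X$ has an update
$\theta(x)$ such that $\mu_{\theta(x)}(x)\ge1-2\gamma$.
\end{lemma}

We always apply the lemma with $n=\lfloor c_1m\rfloor$ for a small constant
$c_1>0$, so that $K(n,R)=\Theta(K(m,R))$. Since $\Sh\ge(1-2\gamma)|X|$, the
lemma gives the lower bound in Proposition~\ref{prop:sh}.

\begin{proof}
For a multilinear polynomial $P$ in Boolean variables, let $\|P\|$ be the sum
of the absolute values of its coefficients. This norm is subadditive and
submultiplicative. Steps 1 and 2 construct polynomials $H$ of degree at most
four and $T_1,\dots,T_d$ of degree at most two, all of norm $O(n)$ and without
constant terms. Under the integer semantics the $T_i$ have integer
coefficients. Each target receives probability at least $1-\gamma$ under some
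$\theta$ with $\|\theta\|_\infty=O(R)$. Multiplying $T$ by a constant integer,
and dividing $\theta$ by it, then gives $\|\theta\|_\infty\le R$. Step 3 turns
the polynomials into factors.

Let $\kappa_0\ge2$ be a constant that is sufficiently large in terms of $d$.
We write $|\cdot|$ for the Euclidean norm, and we use the bound
\begin{equation}\label{eq:gauss}
\sum_{v\in\mathbb Z\setminus\{0\}}e^{-\sigma v^2}
\le\int_{\mathbb R}e^{-\sigma s^2}\,ds=\sqrt{\pi/\sigma}\qquad(\sigma>0).
\end{equation}

\medskip\noindent\textbf{Step 1: $R<1$.}
Let $J$ be the largest power of two not exceeding $\max\{1,\sqrt{nR}\}$. The
variables are the binary digits of $j\in\{0,\dots,J-1\}^d$. Put
\[
b=\lceil n/J\rceil,\qquad T_i=bj_i,\qquad H=-\kappa_0|j|^2 .
\]
These have norm $O(n)$. For a state $a$, take $\theta=2\kappa_0a/b$. Then
$\|\theta\|_\infty\le2\kappa_0J(J-1)/n\le2\kappa_0R$, and
$\mu_\theta(j)\propto e^{-\kappa_0|j-a|^2}$. By \eqref{eq:gauss}, the total
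weight of the other states relative to $a$ is at most
$(1+\sqrt{\pi/\kappa_0})^d-1\le\gamma$. So all $J^d=\Omega((1+nR)^{d/2})$
states are targets.

\medskip\noindent\textbf{Step 2: $R\ge1$.}
Under the integer semantics we may assume $R\le n^{d/(d+1)}$, since $K$ is
constant beyond that point.

\smallskip\noindent\emph{Scales.}
Let $\tau=\max\{1,R/\sqrt n\}$ under the integer semantics, and $\tau=1$ under
Ratio. Define
\[
Y=\frac{\sqrt n}{\tau},\qquad J=\sqrt{nR}\;\tau^{1/(d-1)},\qquad
\kappa=\kappa_0\tau^2,\qquad \alpha=\frac{RY}{J^2}.
\]
Then
\begin{equation}\label{eq:scales}
J^{d-1}Y=K(n,R),\qquad \kappa Y^2=\kappa_0n,\qquad
Y\ge n^{1/(d+1)},\qquad J\le RY .
\end{equation}
The first three relations are immediate, as is the fourth when $\tau=1$. When
$\tau>1$, we have $RY=n$ and
$J^{d-1}=n^{(d-2)/2}R^{(d+1)/2}\le n^{d-1}$, which proves the fourth.

Set $b=n/J$ and $c=n/(RY)$. Under the integer semantics $J\le RY\le n$, so both
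numbers are at least $1$. In that case we round them up to integers, which at
most doubles them.

\smallskip\noindent\emph{Polynomials.}
Let $J'$ and $Y'$ be the largest powers of two not exceeding $J$ and $Y$. The
$L=O(\log n)$ variables are the binary digits of
\[
j\in\{0,\dots,J'-1\}^{d-1}\quad\text{and}\quad k\in\{0,\dots,Y'-1\}.
\]
There are at least $2^{-d}K(n,R)$ states $(j,k)$. For a vector
$\beta\in[0,1]^{d-1}$, to be chosen later, let
\[
Q(j)=\alpha|j|^2+\beta\cdot j .
\]
Expand $Q$ as a multilinear polynomial in the digits, and let $P$ be obtained
by rounding each coefficient down to an integer. There are at most $L^2$
monomials, so $\|Q-P\|\le L^2\le Y$ for large $n$. Define
\[
y(j,k)=k-\bigl(Q(j)-P(j)\bigr).
\]
Then $\|y\|\le2Y$, and $|y(j,k)|\le Y$ in every state. Finally, put
\[
T_i=bj_i\quad(i<d),\qquad T_d=-c(P+k)=-c(Q+y),\qquad
H=4\kappa Yy-\kappa y^2 .
\]
The degrees are as claimed. Under the integer semantics, so are the
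coefficients of the $T_i$. The coefficients of $Q$ are nonnegative, so
\eqref{eq:scales} gives
$\|P\|\le\|Q\|\le(d-1)(\alpha J^2+J)\le2(d-1)RY$. It follows that
\[
\|T_i\|\le2n\quad(i<d),\qquad\|T_d\|\le4dn,\qquad
\|H\|\le12\kappa Y^2=12\kappa_0n .
\]

\smallskip\noindent\emph{Updates.}
Given a state $(a,k^*)$, write $y^*=y(a,k^*)$ and
$\omega=4\kappa Y-2\kappa y^*\in[2\kappa Y,6\kappa Y]$. Choose
\[
\theta_i=\frac{\omega(2\alpha a_i+\beta_i)}{b}\quad(i<d),\qquad
\theta_d=\frac\omega c .
\]
By \eqref{eq:scales}, $2\alpha a_i+\beta_i\le3RY/J$. Hence
$|\theta_i|\le18\kappa_0R$ for $i<d$, and $|\theta_d|\le6\kappa_0R$. Moreover,
\[
\theta\cdot T=-\omega\alpha|j-a|^2+\omega\alpha|a|^2-\omega y .
\]
Adding $H$ and completing the square in $y$ gives
\begin{equation}\label{eq:bump}
\frac{\mu_\theta(j,k)}{\mu_\theta(a,k^*)}
=\exp\bigl(-\omega\alpha|j-a|^2-\kappa\,(y(j,k)-y^*)^2\bigr).
\end{equation}
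Here $\omega\alpha\ge\sigma$, where
$\sigma=2\kappa Y\alpha=2\kappa_0\tau^{-2/(d-1)}$.

\smallskip\noindent\emph{Choice of $\beta$.}
When $\tau$ is large, $\sigma$ is small, and the first term in \eqref{eq:bump}
does not separate $a$ from nearby values of $j$. We show that the second term
does so for most states. Let $W(a,k^*)$ be the sum of \eqref{eq:bump} over all
$(j,k)\ne(a,k^*)$, and draw $\beta$ uniformly from $[0,1]^{d-1}$.

For $j=a$ we have $y(j,k)-y^*=k-k^*$. By \eqref{eq:gauss}, these terms
contribute at most $\sqrt{\pi/\kappa}$.

For $j\ne a$, the number $\zeta=Q(j)-Q(a)$ is uniform modulo $1$, because
$j-a$ is a nonzero integer vector. Since $P$ takes integer values, the numbers
$y(j,k)-y^*$ for different $k$ are distinct members of $\mathbb Z-\zeta$. Thus
\[
\E_\beta\sum_k e^{-\kappa(y(j,k)-y^*)^2}
\le\int_0^1\sum_{z\in\mathbb Z}e^{-\kappa(z-s)^2}\,ds=\sqrt{\pi/\kappa}.
\]
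Summing over $j$, and using \eqref{eq:gauss} together with
$\sqrt{\pi/\sigma}\le\tau^{1/(d-1)}$, we get
\[
\E_\beta W(a,k^*)
\le\sqrt{\frac\pi\kappa}\Bigl(1+\sqrt{\frac\pi\sigma}\Bigr)^{d-1}
\le\frac1\tau\sqrt{\frac\pi{\kappa_0}}\cdot2^{d-1}\tau\le\frac\gamma2 .
\]
Fix a $\beta$ for which the average of $W$ over all states is at most
$\gamma/2$. By Markov's inequality, at least half of the states have
$W\le\gamma$. Each of these has probability $1/(1+W)\ge1-\gamma$ under its own
update. They are the targets.

\medskip\noindent\textbf{Step 3: From Polynomials to Factors.}
Let $\chi$ be a monomial. A factor whose head is evidence, and whose groundings
are $h$ copies of $\chi$, has value $\pm g(h)\chi$ with either sign available.
It costs $h$ in size. A term $\xi\chi$ of $H$ is therefore represented exactly
by $\lceil|\xi|/g(1)\rceil$ factors with one grounding each and fixed weights
in $[-1,1]$. This costs $O(\|H\|+L^4)=O(n)$ in total.

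The tunable factors have original weight $0$. Under the integer semantics, a
term $\xi\chi$ of $T_i$ is represented exactly by $|\xi|$ factors in $\Phi_i$
with one grounding each. This completes the proof for those semantics.

Under Ratio we approximate $\xi$ by a signed sum of logarithms. Let
$h=\lceil n^{1/4}\rceil$, let $\delta_0=\log2$, and for $1\le s\le s_0$ let
\[
\delta_s=\Bigl|\sum_{i=0}^s(-1)^i\binom si\log(h+i)\Bigr| ,
\]
where $s_0$ is a constant. By the mean value theorem for finite differences,
$\delta_s=(s-1)!\,z^{-s}$ for some $z\in[h,h+s]$. Hence
$\delta_{s-1}/\delta_s=O(h)$. The term $\pm\delta_0\chi$ costs $1$, and each
$\pm\delta_s\chi$ costs $O(h)$. Expand $|\xi|$ greedily, using $O(|\xi|)$
copies of $\delta_0$ and then $O(h)$ copies of each later $\delta_s$. The cost
is $O(|\xi|+\sqrt n)$, and the error is less than
$\delta_{s_0}=O(n^{-s_0/4})$.

The $T_i$ have at most $dL^2$ terms altogether, so the total cost is $O(n)$. In
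every state, $\theta\cdot T$ changes by at most $dL^2R\delta_{s_0}$. For
$s_0>4(C+1)$ and large $n$, this is at most $\gamma/2$. Each target therefore
keeps probability at least $e^{-\gamma}(1-\gamma)\ge1-2\gamma$.
\end{proof}

\subsection{Lower Bound for Stored Worlds}\label{app:lb}

Two targets may differ in few variables, so one stored world could help to
approximate both. We prevent this with an error-correcting code.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Start from the program of Lemma~\ref{lem:sel}, with variables
$x\in\{0,1\}^L$. Let $\ell=50(L+1)$. There is a linear map
$G:\mathbb F_2^L\to\mathbb F_2^\ell$ that sends distinct vectors to words at
Hamming distance at least $0.4\ell$. Indeed, by Hoeffding's inequality a random
map fails with probability at most $2^Le^{-\ell/50}<1$.

Compute each output bit of $Gx$ by its own chain of gates, which starts with
the constant $0$ and adds one input bit at a time modulo $2$. This takes
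$O(\log^2n)$ gates. Introduce a variable for each gate. Add to $H$ the term
$-\log n$ times the indicator that this variable disagrees with the value
prescribed by the gate's inputs. The indicator is a polynomial of degree at
most three and bounded norm, with no constant term. By Step 3, these terms cost
$O(\log^3n)$ in size.

For any values of its inputs, the two values of a gate variable have total
weight $1+1/n$. Summing out the gates in reverse order shows that the law of
$x$ is unchanged under every update, and that each gate disagrees with
probability $1/(n+1)$. Finally, add $n$ variables $z_1,\dots,z_n$ that occur in
no factor. The size is $O(n)$, which is at most $m$ if $c_1$ is small.

Let $S$ be adequate. For a target $x$, let $S_x$ consist of the worlds in $S$
whose output bits are at distance less than $0.2\ell$ from $Gx$. The sets $S_x$
are pairwise disjoint. Let $p$ be a distribution on $S$ that is $0.05$-accurate
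for $\theta(x)$. Under $\mu_{\theta(x)}$, the output bits equal $Gx$ with
probability at least $1-3\gamma$. So under $p$, each output bit differs from
the corresponding bit of $Gx$ with probability at most $0.053$. Markov's
inequality gives
\[
p(S\setminus S_x)\le0.053/0.2=0.265 .
\]
In particular $S_x$ is nonempty, and $|S|\ge|X|=\Omega(K)$. So far we have used
only single-variable marginals.

The variables $z_a$ are independent fair bits under $\mu_{\theta(x)}$. For
$a\ne b$, accuracy gives
\[
p(z_a\ne z_b)=p(z_a=1)+p(z_b=1)-2p(z_a=z_b=1)\ge0.45+0.45-0.6=0.3 .
\]
As $0.3>0.265$, some world of $S_x$ has $z_a\ne z_b$. The $n$ variables thus
have distinct patterns of values on $S_x$, which forces $2^{|S_x|}\ge n$.
Therefore $|S|\ge|X|\log_2n=\Omega(K\log m)$.
\end{proof}

\subsection{Lower Bound for Black-Box Materialization}\label{app:bits}

We hide $\Theta(\log m)$ random worlds behind each target. Pair marginals
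reveal a constant fraction of the information in them, and evaluations of $H$
are unlikely to find them.

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Take $T$ and $X$ from Lemma~\ref{lem:sel}, and write $H_0$ for the function $H$
of that lemma. Let $r=\lfloor\log_2n\rfloor$. Add variables $z_1,\dots,z_n$,
and one variable $y_P$ for each subset $P\subseteq[r]$. For $i\in[r]$, let
$y^{(i)}$ be the assignment $y_P=\mathbf 1[i\in P]$. These $r$ assignments are
distinct.

A \emph{table} $\Lambda$ assigns a row $\Lambda_{x,i}\in\{0,1\}^n$ to each
$x\in\{0,1\}^L$ and $i\in[r]$. Its \emph{special} worlds are the triples
$(x,y^{(i)},\Lambda_{x,i})$. The family $\mathcal H$ consists of the functions
\[
H_\Lambda(x,y,z)=H_0(x)+2n\cdot\mathbf 1[(x,y,z)\text{ is special}].
\]
The required size bounds hold if $c_1$ is small. Every $x$ has exactly $r$
special completions, so the law of $x$ is the same as in Lemma~\ref{lem:sel}.
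Given $x$, the world fails to be special with probability at most
$4^ne^{-2n}\le\gamma$. Hence, for a target $x$, the distribution
$\mu_{\theta(x)}$ is within total variation distance $3\gamma$ of the uniform
distribution on the $r$ special completions of $x$.

\medskip\noindent\emph{Answers constrain the table.}
For $x\in X$ and $a\in[n]$, consider the column
$Z=\{i:(\Lambda_{x,i})_a=1\}\subseteq[r]$. A correct answer for the pair
$(y_P,z_a)$ under $\theta(x)$ lies within $0.053$ of $|P\cap Z|/r$. Suppose
that two columns $Z,Z'$ meet this condition for the same answers and all $P$.
Taking $P=Z\setminus Z'$ gives $|Z\setminus Z'|\le0.106r$, and likewise
$|Z'\setminus Z|\le0.106r$. So all such columns lie in a Hamming ball of radius
$r/4$. This ball has at most $2^{0.82r}$ elements, since the binary entropy of
$1/4$ is below $0.82$. The columns of a uniformly random table are independent.
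Consequently, one fixed list of answers for all the updates $\theta(x)$,
$x\in X$, is correct for at most a fraction
\begin{equation}\label{eq:answers}
2^{-0.18\,nr|X|}
\end{equation}
of all tables.

\medskip\noindent\emph{One string serves few tables.}
Fix a string, and consider the tables to which it is assigned. Run the
procedure with this string on all the updates $\theta(x)$, in a fixed order.
Choose $c_0$ so that $c_0m\le n/4$. Since $|X|=n^{O(1)}$, the total number of
evaluations is at most some $q$ with $q+1\le2^{n/2}$. Call an evaluation a
\emph{discovery} if its world is special and has not been evaluated before in
this run. Let $h=\lceil r|X|/10\rceil$, which is at most $r|X|/5$ for large
$n$.

The \emph{trace} of a table is the set of positions of its first $h$
discoveries, or of all its discoveries if there are fewer than $h$. There are
at most $(q+1)^h\le2^{nh/2}$ traces. The string and the trace determine the run
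up to the $h$-th discovery, or to its end if there is none. This is because, up
to that point, an evaluation returns $H_0+2n$ exactly when its position is in
the trace or it repeats a discovered world. Otherwise it returns $H_0$.

A trace with fewer than $h$ positions determines all the answers. By
\eqref{eq:answers}, the tables under consideration with such traces make up at
most a fraction
\[
2^{nh/2}\,2^{-0.18\,nr|X|}\le2^{-0.08\,nr|X|}
\]
of all tables. A trace with $h$ positions determines the locations and contents
of $h$ distinct rows. The tables with such traces make up at most a fraction
\[
2^{nh/2}\,2^{-nh}\le2^{-0.05\,nr|X|}.
\]
Thus each string is assigned to at most a fraction $2^{1-0.05\,nr|X|}$ of the
tables. Every table has a string, so
\[
B\ge0.05\,nr|X|-1=\Omega(mK\log m).\qedhere
\]
\end{proof}

\end{document}
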